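\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\OO}{\mathbb O}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Kb}{\mathbf K}
\newcommand{\eb}{\mathbf e}
\newcommand{\db}{\bar d}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Act}{\textnormal{\textsc{Act}}}
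\newcommand{\Cover}{\textnormal{\textsc{Cover}}}
\newcommand{\Predict}{\textnormal{\textsc{Predict}}}
\newcommand{\Rollout}{\textnormal{\textsc{Rollout}}}

\title{Minimax-Optimal PAC RL in POMDPs with\\ Latent Determinism and Conditional Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many samples are needed to find an exactly optimal policy in a Hilbert space embedding POMDP with deterministic latent transitions, a linear optimal $Q$-function and an action gap $\Delta$. Let $H$ be the horizon, $A$ the number of actions, $d_s\le d$ the dimensions of the latent and observation features, and $\Theta$ a norm bound on $Q^\star$ in the observation features. Uehara, Sekhari, Lee, Kallus and Sun solved this problem with $\tilde O(H^5d^2A^2\Theta^5\Delta^{-5}\ln(1/\delta))$ samples. Under their assumptions, we give a polynomial-time algorithm that uses $\tilde O(H^2d_sA\Theta^2\Delta^{-2}\ln(1/\delta))$ samples. We also prove a \emph{matching lower bound}, valid once the horizon is at least logarithmic in the other parameters. The observation dimension does not enter the rate and may be infinite. The algorithm combines a regression scheme that certifies its predictions from noisy features with randomly truncated rollouts on a dyadic grid of time steps.
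\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in partially observable Markov decision processes (POMDPs) is intractable in general, and few models with large state and observation spaces are known to be learnable in polynomial time. One such model is due to Uehara, Sekhari, Lee, Kallus and Sun \cite{uehara}. Its latent state moves deterministically, while observations and rewards are random. The mean observation feature is an injective linear image of a latent feature, and $Q^\star$ is linear in the latent feature and has a gap. Their algorithm, EQDP, finds an exactly optimal policy with polynomial time and samples. They also show that dropping either determinism or the gap leads to exponential lower bounds.

These results identify when learning is possible, but leave open the following question: \emph{what is the minimax sample complexity of this model, and can it be attained in polynomial time?}

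Two obstacles separate EQDP from the optimal rate. First, its regression coefficients are computed from noisy features and are therefore correlated with the noise. A worst-case treatment of this correlation costs an extra factor of the dimension. Second, each regression target comes from following the optimal policy to the end of the episode. Under partial observability, every decision on that path takes about $\Theta^2/\Delta^2$ episodes, which costs an extra factor of $H$. Stopping early and substituting a predicted value creates a bias, and each further regression can amplify that bias by the square root of the dimension.

We remove both obstacles and answer the question. Theorem~\ref{thm:main} lowers the exponent of each of $H$, $d$, $A$, $\Theta$ and $1/\Delta$ in the main theorem of \cite{uehara}, and replaces $d$ by the latent dimension $d_s$. Theorem~\ref{thm:lower} shows that the resulting product, including the factor $\ln(1/\delta)$, is necessary. The upper bound extends to kernel features and to multi-step futures.

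\begin{table}[t]
\centering
\begin{tabular}{lccc}\toprule
 & Samples & Polynomial time & Free of $d$\\\midrule
EQDP \cite{uehara} & $\tilde O(H^5d^2A^2\Theta^5\Delta^{-5}\ln(1/\delta))$ & Yes & No\\
\textbf{Theorem~\ref{thm:main}} & $\tilde O(H^2d_sA\Theta^2\Delta^{-2}\ln(1/\delta))$ & Yes & Yes\\
\textbf{Theorem~\ref{thm:lower}} (lower bound) & $\Omega(H^2d_sA\Theta^2\Delta^{-2}\ln(1/\delta))$ & -- & --\\\bottomrule
\end{tabular}
\caption{Cost of finding an exactly optimal policy with probability $1-\delta$ under Assumptions~\ref{as:hse}--\ref{as:gap}. An episode counts as $H$ samples, and $d_s\le d$.}
\label{tab:summary}
\end{table}

\subsection{Related Works}

To our knowledge, \cite{uehara} gives the best previous guarantee for this model; see Table~\ref{tab:summary}.

\textbf{Linear $Q^\star$ with observed states}\quad Deterministic MDPs with linear $Q^\star$ were studied in \cite{wen,du19,du20}, and exploration by recursive calls comes from \cite{du19,du20}. With random rewards, \cite{du20} needs $\mathrm{poly}(d,H)\Delta^{-2}\ln(1/\delta)$ episodes. Random transitions can be handled if visited states may be revisited \cite{li21,resets}. Recent efficient algorithms need no gap, but assume linear $Q^\pi$ for every policy \cite{ke} or linear Bellman completeness \cite{okolo,fan}. In all these works the learner sees the state, so choosing an action along a rollout takes no additional samples.

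\textbf{Learning in POMDPs}\quad Tabular POMDPs with deterministic transitions are learnable in polynomial time \cite{jin}, and observable tabular POMDPs in quasipolynomial time \cite{golowich}. The framework of \cite{pobilinear} covers Hilbert space embeddings with random transitions, without a polynomial running time. Lower bounds for revealing POMDPs, based on trees followed by combination locks, appear in \cite{chen}. Our lower bound uses a similar layout with deterministic transitions. It gains a factor $H$ by hiding the time at which the lock is entered, an idea used for MDPs in \cite{domingues}, and it concludes with the usual change of measure \cite{kaufmann}.

\textbf{Tools}\quad Our regression step is a selective predictor in the sense of \cite{kwik}. It borrows repeated halving by uniform sampling from \cite{cohen} and the use of separate stages to preserve independence from \cite{auer}. Its analysis uses a ridge regression identity \cite{zhdanov}. Our regression targets are randomized multilevel Monte Carlo estimates \cite{giles,rhee}; see \cite{meunier} for a different use of these in RL. We control their tails by truncation, as in \cite{catoni,shao}. The new ingredients are the certification of noisy features at a cost linear in the dimension, and the dyadic hierarchy of predictors that makes multilevel estimation possible during exploration.

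\section{Preliminaries}

The model and the four assumptions below are those of \cite{uehara}.

\subsection{Partially Observable Markov Decision Processes}

An episodic POMDP has states $\Scal$, observations $\Ocal$, actions $\Acal=\{1,\dots,A\}$, horizon $H$ and a fixed initial state. At step $h\in\{0,\dots,H-1\}$ the learner sees $o_h\sim\OO_h(s_h)$, plays $a_h$, and receives a random reward in $[0,1]$ with mean $r_h(s_h,a_h)$. Each observation and reward is drawn afresh given the current state and action. The state is never revealed. As in \cite{uehara}, we charge $H$ samples for an episode.

Norms are Euclidean or Hilbert norms, $\eb_i$ is a standard basis vector, and $\sigma_{\min}$ denotes the smallest singular value. We write $\clip_b(y)$ for the point of $[-b,b]$ nearest to $y$. The notation $\tilde O$ hides polylogarithmic factors in the parameters other than $\delta$.

\subsection{Hilbert Space Embedding POMDPs}

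Let $\phi:\Scal\to\RR^{d_s}$ and $\psi:\Ocal\to\RR^d$ be feature maps with $\|\psi(o)\|\le1$. The learner knows $\psi$ and never uses $\phi$.

\begin{assum}[Conditional mean embedding]\label{as:hse}
For each $h$ there is a matrix $G_h$ of full column rank such that $\EE_{o\sim\OO_h(s)}[\psi(o)]=G_h\phi(s)$ for all $s$.
\end{assum}

\subsection{Assumptions and function approximation}

\begin{assum}[Deterministic transitions]\label{as:det}
There are maps $p_h:\Scal\times\Acal\to\Scal$ with $s_{h+1}=p_h(s_h,a_h)$.
\end{assum}

Put $V^\star_H=0$, $Q^\star_h(s,a)=r_h(s,a)+V^\star_{h+1}(p_h(s,a))$ and $V^\star_h(s)=\max_aQ^\star_h(s,a)$.

\begin{assum}[Linear $Q^\star$]\label{as:lin}
For all $h,a$ there is $w_{a;h}$ with $\|w_{a;h}\|\le W$ and $Q^\star_h(\cdot,a)=\langle w_{a;h},\phi(\cdot)\rangle$.
\end{assum}

\begin{assum}[Gap]\label{as:gap}
For all $h,s,a$, the difference $V^\star_h(s)-Q^\star_h(s,a)$ is either $0$ or at least $\Delta>0$.
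\end{assum}

Ties between optimal actions are allowed. The learner is given $d_s$, $\Delta$ and a number
\[
\Theta\ \ge\ W/\min_h\sigma_{\min}(G_h),\qquad\text{normalized so that }\Theta\ge\max\{1,\Delta\}.
\]

A \emph{node} at layer $h$ is an action sequence $v\in\Acal^h$. We write $|v|=h$, and $va$ for $v$ followed by $a$. By Assumption~\ref{as:det}, playing $v$ leads to a fixed state $s(v)$. We abbreviate $Q^\star(v,a)=Q^\star_h(s(v),a)$ and $V^\star(v)=V^\star_h(s(v))$. Let $\pi^\star(v)$ be the \emph{smallest} maximizer of $Q^\star(v,\cdot)$. Following $\pi^\star$ from the empty node gives an optimal action sequence $a^\star_{0:H-1}$.

\section{Lower Bounds}

We begin with the rate that an algorithm should aim for. Unlike the lower bounds of \cite{uehara}, the next theorem applies when all four assumptions hold.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $A\ge2$, $d\ge d_s\ge2$, $\Theta\ge1$, $0<\Delta\le1/2$, $0<\delta\le1/4$ and $H\ge4\lceil\log_A(d_s\Theta^2/\Delta^2)\rceil$. There is a finite family of POMDPs with common features, each satisfying Assumptions~\ref{as:hse}--\ref{as:gap} with $W/\min_h\sigma_{\min}(G_h)=\Theta$, with the following property. Suppose that on every member, with probability at least $1-\delta$, an algorithm stops within $\tau$ episodes and returns an optimal action sequence. Then its number of samples satisfies
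\[
H\tau\ \ge\ \frac{H^2d_sA\,\Theta^2}{96\,\Delta^2}\,\ln\frac1\delta .
\]
\end{theorem}

The instances consist of $d_s-1$ parallel paths, which can be left in about $Hd_sA$ ways. One exit leads into a combination lock, and the others lead to a dead state. The lock differs from the dead state by a bias of $\Delta/\Theta$ in one observed bit, and an episode can test only one exit. The proof is in Appendix~\ref{app:lower}. Some condition on $H$ is unavoidable, since exhaustive search costs $A^H\mathrm{poly}(H,\ln A,1/\Delta)\ln(1/\delta)$ samples whatever $d_s$ and $\Theta$ are.

\section{Algorithm for HSE-POMDPs}\label{sec:alg}

Our starting point is an observation of \cite{uehara}. For $|v|=h$, let $x(v)=\EE_{o\sim\OO_h(s(v))}[\psi(o)]$ and $\theta_{a;h}=(G_h^\dagger)^\top w_{a;h}$, where $G_h^\dagger$ is the pseudoinverse. Then $Q^\star(v,a)=\langle\theta_{a;h},x(v)\rangle$ and $\|\theta_{a;h}\|\le\Theta$. In addition, $x(v)$ lies in the range of $G_h$. So the following condition holds with $\db=d_s$. It is all that we use about the features.

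\begin{condition}\label{cond}
There is an integer $\db\ge1$ such that the following hold at each layer $h<H$.
\begin{enumerate}
\item[(a)] For each node $v$, one episode yields an independent random vector in the unit ball of a separable Hilbert space. Its law depends only on $v$, and its mean is $x(v)$.
\item[(b)] There are vectors $\theta_{a;h}$ with $\|\theta_{a;h}\|\le\Theta$ and $Q^\star(v,a)=\langle\theta_{a;h},x(v)\rangle$ for all $v,a$.
\item[(c)] Every $x(v)$ is within distance $\Delta/(340\,\Theta\sqrt H)$ of an unknown subspace $U_h$ of dimension at most $\db$.
\end{enumerate}
\end{condition}

\subsection{Algorithm}

\textbf{Parameters}\quad Let $L=\lceil C_0\ln(2HA\db\,\Theta/\Delta)\rceil$ and, for $k=0,\dots,L$,
\begin{gather*}
B=(136L)^2,\qquad n=16B\db L,\qquad N=n(2L+B),\qquad T=1+2HNA(L+1),\\
\epsilon_k=\frac{\Delta}{5\cdot2^{k/2}},\qquad \eta_k=\frac{\epsilon_k}{68\,\Theta},\qquad \lambda_k=256B\eta_k^2,\qquad M_k=2^k\Big\lceil\frac{8L}{\eta_0^2}\Big\rceil,\qquad b_k=\frac{\epsilon_k}{8L}.
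\end{gather*}
We choose the absolute constant $C_0$ so that
\begin{equation}\label{eq:L}
2^L\ \ge\ \max\{200\,HALT,\ 1+\db LH/\eta_0^2\}.
\end{equation}
This is possible because the right side is $O((HA\db\,\Theta/\Delta)^2L^7)$.

\textbf{Predictors}\quad We keep one \emph{predictor} for each pair in
\[
\Pcal=\{(0,0)\}\cup\{(h,k):\ 0<h<H,\ k\ge0,\ 2^k\text{ divides }h\}.
\]
Predictor $(h,k)$ estimates $Q^\star$ at layer $h$ to accuracy $\epsilon_k$. Thus accurate predictors are kept at few layers. Every $(h,k)\in\Pcal$ has $2^k\le H$, hence $k<L$. Each level $k$ has at most $H/2^k$ predictors, so
\begin{equation}\label{eq:count}
|\Pcal|\le2H,\qquad\sum_{(h,k)\in\Pcal}2^k\le HL .
\end{equation}
Each predictor owns a list $v_1,v_2,\dots$ of nodes of its layer, called \emph{anchors}. A node may appear in the list several times.

Given $v$, the routine \Cover\ (Algorithm~\ref{alg:cover}) looks for small coefficients $c$ with $x(v)\approx\sum_ic_ix(v_i)$. It fits $c$ on one batch of features and validates it on a second batch. Whether $v$ becomes an anchor of a stage is decided by a coin that ignores the validation. Consequently, the validation data of a stage never influence the coefficients that they test. A rejected node moves to the next stage, where anchors are sampled twice as often.

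The routine \Predict\ (Algorithm~\ref{alg:predict}) labels new anchors by rollouts and combines the labels using $c$. A rollout of level $j$ from layer $h$ runs only until layer
\[
\mathrm{next}_j(h)=\min\big\{H,\ 2^j(\lfloor h/2^j\rfloor+1)\big\}\ \le\ h+2^j .
\]
If this layer is below $H$, it has a predictor of level $j$, which supplies the remaining value. A label for predictor $(h,k)$ starts with a rollout of level $k$ and corrects its bias by occasional rollouts of higher levels.

\begin{algorithm}[t]
\caption{Multilevel $Q$-learning for deterministic POMDPs}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each of $\lceil8\ln(1/\delta)\rceil$ independent runs}
\STATE Empty all predictors and let $u$ be the empty node.
\STATE While $|u|<H$, append the action $\Act(u)$ to $u$. Then record $u$.
\STATE Abort the run, with no record, if it is about to exceed $96HNAL^3M_0$ episodes.
\ENDFOR
\STATE Return a most frequent record (any sequence if there is none).
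\end{algorithmic}
\smallskip
$\Act(u)$: compute $q=\Predict(u,0)$ and return the smallest $a$ with $q_a\ge\max_{a'}q_{a'}-\Delta/2$.
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Cover(v)$, using the anchors of predictor $(h,k)$}\label{alg:cover}
\begin{algorithmic}[1]
\FOR{stage $g=L,L-1,\dots,1$}
\STATE Form independent estimates $\hat x,\tilde x$ of $x(v)$, each the average of $M_k$ new draws.
\STATE Let $c$ minimize $\|\hat x-\sum_ic_i\hat x_i\|^2+\lambda_k\|c\|^2$ among vectors supported on the current anchors of stage $g$.
\STATE With probability $2^{-g}$, append $v$ as an anchor of stage $g$, and store $(\hat x,\tilde x)$ as its pair $(\hat x_i,\tilde x_i)$.
\STATE If $\|c\|^2\le1/B$ and $\|\tilde x-\sum_ic_i\tilde x_i\|\le32\eta_k$, \emph{accept}: return $c$, padded with zeros. Otherwise \emph{reject}.
\ENDFOR
\STATE Append $B$ copies of $v$ as anchors belonging to no stage. Return the vector equal to $1/B$ on these copies and $0$ elsewhere.
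\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\Predict\ and \Rollout}\label{alg:predict}
$\Predict(v,k)$, a call to predictor $(|v|,k)$:
\begin{algorithmic}[1]
\STATE Set $c=\Cover(v)$.
\FOR{each anchor $v_i$ just appended, in order, and each $a\in\Acal$}
\STATE Draw $J\in\{k,\dots,L\}$ with $\PP(J\ge j)=2^{k-j}$ for $k\le j\le L$.
\STATE For $j=k,\dots,J$ in this order, set $y_j=\Rollout(v_i,a,j)$.
\STATE Store $Y_{i,a}=y_k$ and $D_{i,a}=\sum_{j=k+1}^J2^{j-k}(y_j-y_{j-1})$.
\ENDFOR
\STATE Return $q\in\RR^A$, where $q_a=\sum_i\big[c_iY_{i,a}+\clip_{b_k}(c_iD_{i,a})\big]$.
\end{algorithmic}
\medskip
$\Rollout(v,a,j)$:
\begin{algorithmic}[1]
\STATE Set $u=va$. While $|u|<\mathrm{next}_j(|v|)$, append the action $\Act(u)$ to $u$.
\STATE Play $u$ in $M_j$ new episodes. Let $\hat R$ be the average total reward of steps $|v|,\dots,|u|-1$.
\STATE If $|u|=H$, return $\hat R$. Otherwise compute $q=\Predict(u,j)$ and return $\hat R+\max_{a'}q_{a'}$.
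\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Our main result matches Theorem~\ref{thm:lower} up to logarithmic factors.

\begin{theorem}[Sample complexity]\label{thm:main}
Let Assumptions~\ref{as:hse}--\ref{as:gap} hold and let $0<\delta\le1/2$. With $\db=d_s$, Algorithm~\ref{alg:main} returns $a^\star_{0:H-1}$ with probability at least $1-\delta$, and it always uses at most
\[
O\Big(\frac{H^2d_sA\,\Theta^2}{\Delta^2}\,\ln\frac1\delta\cdot\ln^9\frac{2HAd_s\Theta}{\Delta}\Big)
\]
samples. The same holds with $\db$ in place of $d_s$ if Assumptions~\ref{as:hse} and~\ref{as:lin} are replaced by Condition~\ref{cond}.
\end{theorem}

\begin{corollary}[Computational complexity]\label{cor:time}
If arithmetic operations, comparisons, random bits and samples have unit cost, then under Assumptions~\ref{as:hse}--\ref{as:gap} Algorithm~\ref{alg:main} runs in time $\mathrm{poly}(H,d,A,\Theta/\Delta,\ln(1/\delta))$.
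\end{corollary}

We outline the three steps of the argument. Appendix~\ref{app:upper} contains the complete proof.

\textbf{First step}\quad On any fixed sequence of queries, \Cover\ is accurate and creates only $\tilde O(\db)$ anchors. Accuracy follows from the independence of the validation batch. For the count, feature noise may spoil an individual regression, but a trace inequality shows that it spoils only a small fraction of those made at the anchors. The anchors are a random sample of the queries, so each stage halves the number of queries that can remain.

\textbf{Second step}\quad All predictions are accurate. The gap and the tie-breaking rule make \Act\ return exactly $\pi^\star$, whatever the estimation errors are, provided that they are small. Hence no information about those errors flows back to earlier layers, and each predictor sees queries that do not depend on its own randomness. We make this precise by a coupling. The labels are then almost unbiased given the past, so their errors add up according to $\|c\|_2$ and not $\|c\|_1$. Since $\|c\|_2$ is small, the errors do not grow through the recursion.

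\textbf{Third step}\quad A rollout of level $j$ directly costs $\tilde O(2^jM_0)$ episodes, and a label of level $k$ needs one with probability $2^{k-j}$. Such a label therefore costs $\tilde O(2^kM_0)$ episodes on average. There are $\tilde O(\db AH/2^k)$ of them, so each level costs $\tilde O(H\db AM_0)$ episodes.

\begin{remark}[Comparison to \cite{uehara}]
We retain from EQDP the linear representation in $x(v)$ and the recursive expansion of uncovered nodes. EQDP tests coverage on the data used for fitting, bounds label errors in the worst case, and continues every rollout to the last step. Each of these three choices is replaced above.
\end{remark}

\subsection{Examples}

Let $|\Scal|=S$ and let $\phi$ be one-hot, so that $d_s=S$ and $W\le H\sqrt S$. With $\sigma=\min_h\sigma_{\min}(G_h)$, Theorem~\ref{thm:main} gives $\tilde O(H^4S^2A\sigma^{-2}\Delta^{-2}\ln(1/\delta))$ samples. This substitutes a worst-case value of $W$, and we do not claim that it is optimal in these parameters.

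\begin{example}[Undercomplete tabular POMDPs]
For one-hot $\psi$, the matrix $G_h$ is the emission matrix. The corresponding bound of \cite{uehara} is $\tilde O(H^{10}S^{5/2}A^2|\Ocal|^2\sigma^{-5}\Delta^{-5}\ln(1/\delta))$. Ours has no explicit dependence on $|\Ocal|$.
\end{example}

\begin{example}[Gaussian emissions]
Let $\OO_h(s)=\mathcal N(\mu_{s,h},I_p)$ and let $\psi$ be the feature map of the kernel $\exp(-\|o-o'\|^2/(2p))$, as permitted by Section~\ref{sec:inf}. The entries of $G_h^\top G_h$ are $(1+2/p)^{-p/2}\exp(-\|\mu_{s,h}-\mu_{s',h}\|^2/(2p+4))$. This Gaussian kernel matrix is positive definite whenever the means are distinct, so they need not be linearly independent.
\end{example}

\subsection{Infinite-Dimensional Case}\label{sec:inf}

The algorithm uses features only through inner products. So $\psi$ may be the feature map of a kernel $\kappa$ with $\kappa(o,o)\le1$ and a separable RKHS. If $d_s<\infty$, Theorem~\ref{thm:main} is unchanged. If $\phi$ is also infinite-dimensional, we read Assumption~\ref{as:hse} as requiring a bounded left inverse $G_h^\dagger$, and we take $\Theta\ge W\max_h\|G_h^\dagger\|$. Define the information gain
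\[
\gamma(t)=\sup_{o_1,\dots,o_t\in\Ocal}\ln\det\big(I+[\kappa(o_i,o_j)]_{i,j}\big).
\]

\begin{corollary}\label{cor:kernel}
Suppose Assumptions~\ref{as:hse}--\ref{as:gap} hold in this sense and $\gamma(t)\le\Gamma t^\alpha$ for all $t\ge1$, where $0<\alpha<1$. Put $m=\lceil340^2H\Theta^2/\Delta^2\rceil$. Then Theorem~\ref{thm:main} holds with $\db=\lceil(2\Gamma m^\alpha)^{1/(1-\alpha)}\rceil$.
\end{corollary}

\section{Learning with Multi-step Futures}\label{sec:multi}

When one observation is not informative enough, \cite{uehara} uses a feature $\psi:\Ocal^K\to\RR^d$ of $K$ consecutive observations, with $\|\psi\|\le1$. Observations beyond the horizon are replaced by a dummy symbol.

\begin{assum}[Multi-step embedding \cite{uehara}]\label{as:multi}
For each $h$ there are an unknown sequence $a^\diamond_h\in\Acal^{K-1}$ and a matrix $G_h$ of full column rank such that playing $a_h^\diamond$ from any $s_h=s$ gives $\EE[\psi(o_{h:h+K-1})]=G_h\phi(s)$.
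\end{assum}

\begin{theorem}[Sample complexity]\label{thm:multi}
Let Assumptions~\ref{as:det}--\ref{as:multi} hold, let $0<\delta\le1/2$, and put $\db=\min\{|\Scal|,dA^{K-1}\}$. Then $a^\star_{0:H-1}$ can be found with probability $1-\delta$ from $\tilde O(H^2\db A^{2K-1}\Theta^2\Delta^{-2}\ln(1/\delta))$ samples.
\end{theorem}

This is at most $\tilde O(H^2dA^{3K-2}\Theta^2\Delta^{-2}\ln(1/\delta))$, compared with $\tilde O(H^5d^2A^{3K-1}\Theta^5\Delta^{-5}\ln(1/\delta))$ in \cite{uehara}.

\section{Summary}

For horizons above a logarithmic threshold, the minimax sample complexity of HSE-POMDPs with latent determinism, linear $Q^\star$ and a gap is $H^2d_sA\Theta^2\Delta^{-2}\ln(1/\delta)$ up to logarithmic factors. It is attained in polynomial time. Our constants and logarithmic factors are large and have not been optimized. We have not proved matching lower bounds for Corollary~\ref{cor:kernel} or for $K>1$.

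\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Padding $\psi$ with zeros changes nothing, so assume $d=d_s$. Put $\beta=\Delta/\Theta\le1/2$ and $m=\lceil\log_A(d/\beta^2)\rceil\ge1$. Then $A^m\ge d$, $A^{-m}\le\beta^2\le1/4$ and $H\ge4m$.

\paragraph{Features and emissions}
Let $\Scal=\{0,1,\dots,d\}$ and $\Ocal=\{\pm\eb_1,\dots,\pm\eb_d\}$, with $\psi(o)=o$, $\phi(0)=0$ and $\phi(i)=\eb_i$ for $i\ge1$. A state $i\ge1$ emits $\pm\eb_i$ with probabilities $(1\pm\beta)/2$. State $0$ emits $\pm\eb_d$ with probability $1/2$ each. Assumption~\ref{as:hse} holds with $G_h=\beta I$.

\paragraph{The reference model}
Choose $d-1$ sequences in $\Acal^H$ whose prefixes of length $m$ are distinct, and call all their prefixes \emph{marked}. At each layer, assign distinct states from $\{1,\dots,d-1\}$ to the marked nodes. The empty node gives the initial state. In the model $\Mcal_0$, whenever $va$ is marked, action $a$ at step $|v|$ leads from the state of $v$ to the state of $va$. All other transitions lead to state $0$, and all rewards are $0$.

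An \emph{exit} is an unmarked node $u$ with a marked parent and $m<|u|\le H-m$. At each layer from $m$ to $H-1$ there are $d-1$ marked nodes, each with one marked child. So there are
\[
(d-1)(A-1)(H-2m)\ \ge\ dAH/8
\]
exits. No exit is a proper prefix of another, because all proper prefixes of an exit are marked.

\paragraph{The family}
For an exit $u$ and a sequence $\zeta=(\zeta_0,\dots,\zeta_{H-1})$ extending $u$, obtain $\Mcal_\zeta$ from $\Mcal_0$ by three changes:
\begin{itemize}
\item the transition from the parent of $u$ to $u$ leads to state $d$;
\item $p_h(d,\zeta_h)=d$ for $|u|\le h<H-1$;
\item the pair $(d,\zeta_{H-1})$ at step $H-1$ pays a Bernoulli$(\Delta)$ reward.
\end{itemize}
Each nonzero state has at most one preimage under each $p_h$. By backward induction, $Q^\star_h(s,a)$ equals $\Delta$ at the single pair visited by $\zeta$ at step $h$, and equals $0$ at every other pair. The visited state is nonzero, so each $w_{a;h}$ can be taken to be $0$ or some $\Delta\eb_i$. Thus Assumptions~\ref{as:det}--\ref{as:gap} hold with $W=\Delta$, and $W/\beta=\Theta$. The only optimal sequence is $\zeta$.

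\paragraph{Change of measure}
Stop the algorithm, with no output, if it asks for more than $\tau$ episodes. Let $\PP_0$ and $\PP_\zeta$ be the laws of its transcript in the two models. Let $\nu(v)$ be the expected number, under $\PP_0$, of episodes whose actions begin with $v$.

The emissions of the two models differ only at prefixes of $\zeta$ of length at least $|u|$. There the divergence is $-\frac12\ln(1-\beta^2)\le\beta^2$. The rewards differ only at the last step of $\zeta$, where the divergence is $-\ln(1-\Delta)\le1$. By the chain rule,
\[
\KL(\PP_0\|\PP_\zeta)\le\beta^2\sum_{h=|u|}^{H-1}\nu(\zeta_{0:h-1})+\nu(\zeta).
\]
Fix $u$ and average over a uniformly random extension $\zeta$. The prefix of length $h$ has average $\nu$-value $A^{|u|-h}\nu(u)$. Hence the average divergence is at most $(2\beta^2+A^{-m})\nu(u)\le3\beta^2\nu(u)$.

Let $F_\zeta$ be the event that the algorithm does not output $\zeta$. We have $\PP_\zeta(F_\zeta)\le\delta$, so data processing gives $\KL(\PP_0\|\PP_\zeta)\ge\PP_0(F_\zeta)\ln(1/\delta)-\ln2$. There are at least $A^m\ge4$ extensions of $u$, so the average of $\PP_0(F_\zeta)$ is at least $3/4$. Since $\delta\le1/4$,
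\[
3\beta^2\nu(u)\ \ge\ \tfrac34\ln(1/\delta)-\ln2\ \ge\ \tfrac14\ln(1/\delta).
\]
An episode passes through at most one exit. Therefore $\tau\ge\sum_u\nu(u)\ge dAH\ln(1/\delta)/(96\beta^2)$. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:time}}\label{app:upper}

We assume only Condition~\ref{cond} and Assumptions~\ref{as:det} and~\ref{as:gap}. Auxiliary facts are collected in Appendix~\ref{app:aux}.

\subsection{First Step}

Fix a predictor $(h,k)$ and write $\eta=\eta_k$, $\lambda=\lambda_k$. Since $2^k\le H$, we have $\eta\ge\eta_0/\sqrt H=\Delta/(340\,\Theta\sqrt H)$. So every $x(v)$ at layer $h$ is within $\eta$ of $U_h$. Also $2n/\lambda=\db L/(8\eta^2)$, and \eqref{eq:L} gives
\begin{equation}\label{eq:log}
\ln(1+2n/\lambda)\le L .
\end{equation}
Call a query \emph{retained} by a stage if it becomes an anchor of that stage. The first lemma is deterministic.

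\begin{lemma}[Few retained queries are rejected]\label{lem:reject}
Suppose that a stage retains $m\le2n$ queries, and that for each of them both $\hat x$ and $\tilde x$ are within $\eta$ of the true feature. Then the stage rejects at most $n/4$ of these queries.
\end{lemma}

\begin{proof}
Number the retained queries $1,\dots,m$. The vector $c^{(t)}$ computed for query $t$ is the ridge regression of $\hat x_t$ on $\hat x_1,\dots,\hat x_{t-1}$. Write $\hat Xz=\sum_tz(t)\hat x_t$ and $\tilde Xz=\sum_tz(t)\tilde x_t$ for $z\in\RR^m$, and let $\Kb=\hat X^\top\hat X$. As in Lemma~\ref{lem:gs}, put
\[
z_t=\eb_t-c^{(t)},\qquad\omega_t=\lambda+\lambda\|c^{(t)}\|^2+\|\hat Xz_t\|^2\ \ge\ \lambda .
\]
Call $t$ \emph{regular} if $\omega_t\le\lambda(1+1/B)$.

We first count the irregular indices. Write $\Kb=\Kb_1+\Kb_2$, where the summands are the Gram matrices of the projections of the $\hat x_t$ onto $U_h$ and $U_h^\perp$. Then $\Kb_1$ has rank at most $\db$ and trace at most $m$, while $\tr\Kb_2\le4m\eta^2$. Concavity of $\ln\det$ and \eqref{eq:log} give
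\[
\ln\det(I+\Kb/\lambda)\le\ln\det(I+\Kb_1/\lambda)+\tr\Kb_2/\lambda\le\db L+\frac{m}{64B}.
\]
By Lemma~\ref{lem:gs}, the left side is $\sum_t\ln(\omega_t/\lambda)$. All terms are nonnegative, and each irregular term exceeds $\ln(1+1/B)\ge1/(2B)$. So at most $2B\db L+m/32$ indices are irregular.

A regular $t$ has $\|c^{(t)}\|^2\le1/B$ and $\|\hat Xz_t\|\le\sqrt{\lambda/B}=16\eta$. It can therefore be rejected only if $\|Ez_t\|>16\eta$, where $E=\tilde X-\hat X$. Regular indices have $\omega_t\le2\lambda$, so Lemma~\ref{lem:gs} gives
\[
\sum_{t\text{ regular}}\|Ez_t\|^2\le2\lambda\tr\Big(E^\top E\sum_t\frac{z_tz_t^\top}{\omega_t}\Big)\le2\tr(E^\top E)\le8m\eta^2 .
\]
Hence at most $m/32$ regular indices are rejected. The total is at most $2B\db L+m/16\le n/8+n/8$.
\end{proof}

\begin{lemma}[Guarantee for \Cover]\label{lem:cover}
Run \Cover\ on a fixed sequence of at most $T$ nodes. Every returned vector has $\|c\|^2\le1/B$. With probability at least $1-8LTe^{-L}$, at most $N$ anchors are created, and every query $v$ and its returned vector satisfy
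\begin{equation}\label{eq:cover}
\Big\|x(v)-\sum_ic_ix(v_i)\Big\|\le34\eta .
\end{equation}
\end{lemma}

\begin{proof}
The norm bound holds by construction. Consider stage $g$ and condition on the randomness of stages $L,\dots,g+1$. This fixes the sequence of queries reaching stage $g$, because no stage reads the data of another. Suppose that this sequence has length at most $n2^g$; for $g=L$ this follows from $T\le2^L$. We exclude four events.

(i) Some $\hat x$ or $\tilde x$ of the stage is farther than $\eta$ from its mean. Since $M_k\eta^2\ge8L$, Lemma~\ref{lem:hilbert} bounds the probability by $4Te^{-L}$.

(ii) For some query $v$, with coefficients $c$ computed at this stage,
\[
\Big\|(\tilde x-x(v))-\sum_ic_i(\tilde x_i-x(v_i))\Big\|>\eta\sqrt{1+\|c\|^2}.
\]
All these coefficients are functions of the coins and the vectors $\hat x$ of the stage. They are therefore independent of its vectors $\tilde x$. Lemma~\ref{lem:hilbert} bounds the probability by $2Te^{-L}$.

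(iii) More than $2n$ queries are retained. This count is binomial with mean at most $n$, so the Chernoff bound gives probability at most $e^{-n/3}\le e^{-L}$.

(iv) At least $n2^{g-1}$ queries are rejected, and at most $n/4$ of the first $n2^{g-1}$ rejected queries are retained. Whether a query is rejected is determined by the features and the coins of earlier queries. So the coins of the successive rejected queries, continued by fresh coins when the sequence ends, are independent Bernoulli$(2^{-g})$ variables. The first $n2^{g-1}$ of them have expected sum $n/2$. The Chernoff bound gives probability at most $e^{-n/16}\le e^{-L}$.

These events have total probability at most $8Te^{-L}$. Suppose that none occurs. By (i), (iii) and Lemma~\ref{lem:reject}, at most $n/4$ queries are both retained and rejected. By (iv), fewer than $n2^{g-1}$ queries are then rejected, which is the hypothesis for the next stage. By (ii), each accepted query has a true residual of at most $32\eta+\sqrt2\eta\le34\eta$.

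Apply this to $g=L,\dots,1$. Each stage creates at most $2n$ anchors. Fewer than $n$ queries reach the last line of \Cover, and each of them creates $B$ anchors and has residual zero. The number of anchors is thus at most $2nL+nB=N$.
\end{proof}

\subsection{Second Step}

Consider one run of Algorithm~\ref{alg:main} without its episode budget. A call to a predictor makes nested calls only at strictly deeper layers. Hence the run terminates, and no predictor is called again before its current call returns.

\subsubsection{Preparation}

We draw all randomness in advance, on tapes with mutually independent entries. Each predictor has three tapes.
\begin{itemize}
\item The \emph{cover tape} holds a pair $(\hat x,\tilde x)$ and a coin for each stage, each position in the query sequence of that stage, and each node that could occupy the position.
\item The \emph{depth tape} holds a variable $J_{i,a}$ for each anchor index $i$ and action $a$.
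\item The \emph{reward tape} holds an average $\hat R$ for each $i$, $a$, level $j$ and possible end node $u$.
\end{itemize}
No entry is read twice, so this reproduces the law of the run.

For the analysis only, define the \emph{guarded run}. It uses the same tapes, with three changes.
\begin{enumerate}
\item[(G1)] Before $\Predict(v,k)$ returns, each $q_a$ is projected onto $[Q^\star(v,a)-\epsilon_k,\,Q^\star(v,a)+\epsilon_k]$.
\item[(G2)] In a rollout of level $j$, the average $\hat R$ is projected onto the interval of radius $\epsilon_j$ around its mean.
\item[(G3)] If \Cover\ leaves a predictor with more than $N$ anchors, the current call to that predictor immediately returns $Q^\star(v,\cdot)$. All later calls to it return exact values and do nothing else.
\end{enumerate}
A guard \emph{acts} if a projection changes a number or if (G3) is triggered. If no guard acts in the guarded run, then the two runs coincide step by step.

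\begin{lemma}[Structure of the guarded run]\label{lem:structure}
In the guarded run, the following hold for every value of the tapes.
\begin{enumerate}
\item[(a)] $\Act(u)=\pi^\star(u)$, and $\Rollout(v,a,j)$ is within $2\epsilon_j$ of $Q^\star(v,a)$.
\item[(b)] At most $T-1$ rollouts are made, and each predictor is called at most $T$ times.
\item[(c)] The sequence of queries to a predictor at layer $h$ is a function of the cover and depth tapes of the predictors at layers below $h$. The start and end nodes of all rollouts do not depend on the reward tapes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (G1), the vector $q$ in $\Act(u)$ has error at most $\Delta/5$ in each coordinate. An optimal action thus has $q_a\ge\max_{a'}q_{a'}-2\Delta/5$. By Assumption~\ref{as:gap}, any other action has $q_a\le\max_{a'}q_{a'}-3\Delta/5$. So \Act\ returns the smallest optimal action. A rollout therefore follows $\pi^\star$ from $va$ to its end node $u$, and the mean of $\hat R$ is $Q^\star(v,a)-V^\star(u)$. Now apply (G1) and (G2).

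(b) By (G3), each predictor labels at most $N$ anchors, and each anchor causes at most $A(L+1)$ rollouts. By \eqref{eq:count} there are at most $2HNA(L+1)=T-1$ rollouts. The main loop and each rollout directly issue at most one call per layer.

(c) The numbers returned by \Predict\ and \Rollout\ can affect which calls are made only through \Act. By (a), the output of \Act\ does not depend on them. Moreover, \Cover\ and (G3) never read labels. We may therefore erase all labels and return values and use $\pi^\star$ for the actions, without changing the sequence of calls.

In the resulting program the reward tapes are unused. Apart from its nested calls, a call to a predictor reads only that predictor's state and its cover and depth tapes, and it changes only that predictor's state. Its nested calls are at deeper layers, and it returns nothing. Hence deleting the bodies of all calls at layers $h,\dots,H-1$ does not change the calls issued by the main loop or by the layers below $h$. These include every call at layer $h$.
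\end{proof}

\subsubsection{Accuracy of the predictions}

\begin{lemma}[Label errors]\label{lem:labels}
Fix a predictor $(h,k)$, an index $t\le T$ and an action $a$. In the guarded run, the following holds with probability at least $1-2e^{-L}$. If the $t$-th call to the predictor occurs and is not answered by (G3), then its value $q_a$ before projection satisfies
\[
\Big|q_a-\sum_ic_iQ^\star(v_i,a)\Big|\le\epsilon_k/2 .
\]
\end{lemma}

\begin{proof}
Condition on all tape entries except the depths $J_{1,a},J_{2,a},\dots$ of this predictor. By Lemma~\ref{lem:structure}(c), this fixes its queries. It therefore fixes whether the call in question occurs without (G3), and if so it fixes the anchors $v_1,\dots,v_m$ and the vector $c$. Here $m\le N$ and $\|c\|^2\le1/B$. Let $\Fcal_i=\sigma(J_{1,a},\dots,J_{i,a})$.

The state of the whole run just before it reads $J_{i,a}$ is $\Fcal_{i-1}$-measurable. Let $y_{i,k},\dots,y_{i,L}$ be the values that the successive rollouts for $(v_i,a)$ would return from this state if $J_{i,a}$ were $L$. These rollouts call only deeper predictors, so the values are $\Fcal_{i-1}$-measurable. The actual run computes exactly the initial segment $y_{i,k},\dots,y_{i,J_{i,a}}$. This remains true even though each rollout may add anchors at deeper layers, because the rollouts are made in a fixed order. Thus $Y_{i,a}=y_{i,k}$ and
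\[
\EE[D_{i,a}\mid\Fcal_{i-1}]=\sum_{j=k+1}^L2^{j-k}\,\PP(J_{i,a}\ge j)\,(y_{i,j}-y_{i,j-1})=y_{i,L}-y_{i,k}.
\]
Lemma~\ref{lem:structure}(a) holds for every value of the tapes, so $|y_{i,j}-Q^\star(v_i,a)|\le2\epsilon_j$ for all $j$. Hence $|y_{i,j}-y_{i,j-1}|\le2(1+\sqrt2)\epsilon_j$, and
\[
|D_{i,a}|\le2(1+\sqrt2)\,\epsilon_k\sum_{j=k+1}^{J_{i,a}}2^{(j-k)/2}\le17\,\epsilon_k\,2^{(J_{i,a}-k)/2}\,\mathbf 1\{J_{i,a}>k\}.
\]
Since $\PP(J_{i,a}=j)\le2^{k-j}$, we obtain $\EE[D_{i,a}^2\mid\Fcal_{i-1}]\le289L\epsilon_k^2$. Therefore
\[
\sum_i\EE[(c_iD_{i,a})^2\mid\Fcal_{i-1}]\le\frac{289L\epsilon_k^2}{B}=\frac{\epsilon_k^2}{64L}.
\]
Apply Lemma~\ref{lem:clip} to $Z_i=c_iD_{i,a}$ with $b=b_k$. With probability at least $1-2e^{-L}$,
\[
\Big|q_a-\sum_ic_iy_{i,L}\Big|\le b_kL+\frac{\epsilon_k^2}{64Lb_k}=\frac{\epsilon_k}4 .
\]
Finally, $2^k\le H$, and \eqref{eq:L} implies $2^L\ge64HN$. So
\[
\Big|\sum_ic_i\big(y_{i,L}-Q^\star(v_i,a)\big)\Big|\le2\epsilon_L\sqrt N\le2\epsilon_k\sqrt{HN2^{-L}}\le\frac{\epsilon_k}4 .\qedhere
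\]
\end{proof}

\begin{lemma}[The guards are not needed]\label{lem:guards}
With probability at least $7/8$, no guard acts in the guarded run.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:structure}(b) and (c), each predictor receives at most $T$ queries, and these are independent of its cover tape. So Lemma~\ref{lem:cover} applies conditionally on the queries. Except with probability $16HLTe^{-L}$, guard (G3) is never triggered and \eqref{eq:cover} holds at every call. By Condition~\ref{cond}(b), \eqref{eq:cover} implies
\[
\Big|Q^\star(v,a)-\sum_ic_iQ^\star(v_i,a)\Big|\le34\eta_k\Theta=\epsilon_k/2 .
\]
Except with probability $4HTAe^{-L}$, the conclusion of Lemma~\ref{lem:labels} holds for all predictors, indices and actions. On these two events every $q_a$ is within $\epsilon_k$ of $Q^\star(v,a)$ before projection, so (G1) never acts.

For (G2), condition on all cover and depth tapes. By Lemma~\ref{lem:structure}(c), this fixes the list of rollouts and their end nodes. In a rollout of level $j$, the quantity $M_j\hat R$ is a sum of independent variables in $[0,1]$. Its variance is at most its mean, which is at most $M_jQ^\star(v,a)\le M_j\Theta$. We have $\epsilon_j\le\Theta$ and $M_j\epsilon_j^2\ge8L(68\,\Theta)^2\ge3\Theta L$. By Bernstein's inequality, (G2) acts in this rollout with probability at most $2\exp(-M_j\epsilon_j^2/(3\Theta))\le2e^{-L}$.

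The total failure probability is at most $(16HL+4HA+2)Te^{-L}\le22HALTe^{-L}$. By \eqref{eq:L} this is below $1/8$.
\end{proof}

\subsection{Third Step}

\begin{lemma}[Expected cost]\label{lem:cost}
The guarded run uses at most $12HNAL^3M_0$ episodes in expectation.
\end{lemma}

\begin{proof}
One execution of \Cover\ at level $k$ uses at most $2LM_k$ episodes. Charge them to the rollout, or the main loop, that directly issued the call to \Predict\ or \Act. Charge each rollout also for its own reward episodes. Every episode is now charged once.

The main loop is charged at most $2HLM_0$. A rollout of level $j$ makes fewer than $2^j$ calls to \Act\ and at most one further call to \Predict, at level $j$. So it is charged at most
\[
2^j\cdot2LM_0+2LM_j+M_j\le5L2^jM_0 .
\]
For each predictor $(h,k)$, index $i\le N$ and action $a$, a rollout of level $j$ is made only if $J_{i,a}\ge j$, an event of probability $2^{k-j}$. By \eqref{eq:count}, the expected total is at most
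\[
2HLM_0+\sum_{(h,k)\in\Pcal}NA\sum_{j=k}^L2^{k-j}\cdot5L2^jM_0\le2HLM_0+5HNAL^2(L+1)M_0\le12HNAL^3M_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cost} and Markov's inequality, the guarded run stays within the budget $96HNAL^3M_0$ with probability at least $7/8$. By Lemma~\ref{lem:structure}(a), it always records $a^\star_{0:H-1}$. Together with Lemma~\ref{lem:guards}, this shows that each actual run records $a^\star_{0:H-1}$ with probability at least $3/4$. By Hoeffding's inequality, a strict majority of the $\lceil8\ln(1/\delta)\rceil$ runs do so with probability at least $1-\delta$.

We have $N=O(\db L^5)$ and $M_0=O(L\Theta^2/\Delta^2)$. Each run is therefore limited to $O(H\db AL^9\Theta^2/\Delta^2)$ episodes. Multiplying by $H$ and by the number of runs gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
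Every completed call to \Predict\ or \Rollout\ uses at least one episode of its own, and the recursion depth is $O(H)$. So the episode budget bounds the number of calls by a polynomial. Each call to \Cover\ appends at most $L+B$ anchors and solves at most $L$ linear systems, whose size is at most the number of anchors. The remaining work consists of averages, inner products, comparisons and coin flips with dyadic probabilities.
\end{proof}

\section{Proof of Corollary~\ref{cor:kernel} and Theorem~\ref{thm:multi}}

\begin{proof}[Proof of Corollary~\ref{cor:kernel}]
Parts (a) and (b) of Condition~\ref{cond} hold as before. For (c), put $\rho=\Delta/(340\,\Theta\sqrt H)$, so that $m\rho^2\ge1$. For as long as possible, choose $o_1,o_2,\dots$ such that each $\psi(o_t)$ is farther than $\rho$ from the span of its predecessors. Suppose $p$ points have been chosen, with Gram matrix $\Kb$. In Lemma~\ref{lem:gs} with $\lambda=1/m$, every $\omega_t$ is at least $\lambda+\rho^2\ge2\lambda$. Hence $\det(I+m\Kb)\ge2^p$.

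Repeating each point $m$ times gives a Gram matrix with the same nonzero eigenvalues as $m\Kb$. So $p\ln2\le\gamma(pm)\le\Gamma(pm)^\alpha$, which gives $p\le\db$. When the process stops, every $\psi(o)$ is within $\rho$ of a subspace of dimension at most $\db$. The distance to a subspace is convex, so the same holds for every mean $x(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
To draw a feature at a node $v$ of layer $h$, play $v$ followed by a uniformly random $\xi\in\Acal^{K-1}$. Return the vector of $(\RR^d)^{\Acal^{K-1}}$ whose block $\xi$ is $\psi(o_{h:h+K-1})$ and whose other blocks are zero. It has norm at most $1$. Block $a_h^\diamond$ of its mean $x(v)$ is $A^{1-K}G_h\phi(s(v))$.

Let $\theta_{a;h}$ equal $A^{K-1}(G_h^\dagger)^\top w_{a;h}$ on that block and zero elsewhere. Then $Q^\star(v,a)=\langle\theta_{a;h},x(v)\rangle$ and $\|\theta_{a;h}\|\le A^{K-1}\Theta$. At a given layer, $x(v)$ depends only on $s(v)$, so these vectors span at most $\min\{|\Scal|,dA^{K-1}\}$ dimensions. Thus Condition~\ref{cond} holds with $A^{K-1}\Theta$ in place of $\Theta$, and Theorem~\ref{thm:main} applies.
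\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

The first lemma is a form of the identity in \cite{zhdanov}.

\begin{lemma}\label{lem:gs}
Let $f_1,\dots,f_m$ be vectors of a Hilbert space with Gram matrix $\Kb$, and let $\lambda>0$. Let $c^{(t)}\in\RR^m$ minimize $\|f_t-\sum_ic_if_i\|^2+\lambda\|c\|^2$ among vectors supported on $\{1,\dots,t-1\}$. Let $\omega_t$ be $\lambda$ plus the minimum value, and let $z_t=\eb_t-c^{(t)}$. Then
\[
\prod_t\frac{\omega_t}\lambda=\det(I+\Kb/\lambda),\qquad\sum_t\frac{z_tz_t^\top}{\omega_t}=(\Kb+\lambda I)^{-1}\preceq\frac I\lambda .
\]
\end{lemma}

\begin{proof}
The vector $z_t$ minimizes $z^\top(\Kb+\lambda I)z$ over $\eb_t+\operatorname{span}(\eb_1,\dots,\eb_{t-1})$, with value $\omega_t$. It is therefore orthogonal to $z_1,\dots,z_{t-1}$ in the inner product given by $\Kb+\lambda I$. So the unit triangular matrix $Z=[z_1,\dots,z_m]$ satisfies $Z^\top(\Kb+\lambda I)Z=\operatorname{diag}(\omega_1,\dots,\omega_m)$. Take determinants and inverses.
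\end{proof}

\begin{lemma}\label{lem:hilbert}
Let $\bar x_1,\dots,\bar x_m$ be independent, each the average of $M$ independent vectors in the unit ball of a separable Hilbert space. For every fixed $z\in\RR^m$ and $\eta>0$,
\[
\PP\Big(\Big\|\sum_iz(i)(\bar x_i-\EE\bar x_i)\Big\|>\eta\|z\|\Big)\le2e^{-M\eta^2/8}.
\]
\end{lemma}

\begin{proof}
By \cite[Theorem 3.5]{pinelis}, independent centered vectors $\xi_l$ in such a space with $\|\xi_l\|\le a_l$ satisfy $\PP(\|\sum_l\xi_l\|\ge t)\le2\exp(-t^2/(2\sum_la_l^2))$. Here each $i$ contributes $M$ terms of norm at most $2|z(i)|/M$, so $\sum_la_l^2=4\|z\|^2/M$.
\end{proof}

The last lemma is a martingale version of a standard truncation argument \cite{catoni,shao}.

\begin{lemma}\label{lem:clip}
Let $Z_1,\dots,Z_m$ be adapted to $(\Fcal_i)$, and write $\EE_i=\EE[\,\cdot\mid\Fcal_{i-1}]$. Suppose that $\sum_i\EE_iZ_i^2\le s^2$ almost surely. For every $b>0$, with probability at least $1-2e^{-L}$,
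\[
\Big|\sum_i\big(\clip_b(Z_i)-\EE_iZ_i\big)\Big|\le bL+s^2/b .
\]
\end{lemma}

\begin{proof}
For all real $y$ we have $e^{\clip_1(y)}\le1+y+y^2$. This is the usual inequality on $[-1,1]$, and the right side exceeds $3$ for $y>1$ and exceeds $1$ for $y<-1$. Hence
\[
\EE_i\exp(\clip_b(Z_i)/b)\le\exp\big(\EE_iZ_i/b+\EE_iZ_i^2/b^2\big).
\]
By iterated conditioning, $\exp\big(\sum_i(\clip_b(Z_i)-\EE_iZ_i)/b-s^2/b^2\big)$ has expectation at most $1$. Markov's inequality gives the upper tail. Replacing $Z_i$ by $-Z_i$ gives the lower tail.
\end{proof}

\end{document}
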